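# Inverse Filtering for Hidden Markov Models by Elementwise Division

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Mattila, Rojas, Krishnamurthy and Wahlberg on *inverse filtering* for *hidden Markov models* (HMMs). The theorem gives conditions under which the transition matrix and a sequence of posteriors determine, up to relabeling, *i)* the observations and *ii)* the observation likelihoods. The original proof places a likelihood vector in the nullspace of an auxiliary matrix and then bounds the rank of that matrix from both sides. We obtain the vector directly, by dividing the posterior by the one-step prediction. The proof is self-contained, applies to the original estimator, and gives the same bound on the expected number of samples. It also recovers the first observation, which the original theorem leaves out.

## 1 Introduction

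A *hidden Markov model* (HMM) describes a Markov chain that is seen only through a noisy sensor. The *HMM filter* tracks the chain in two steps: it predicts the next state from the dynamics, and then reweights the prediction by the likelihood of the new observation. Mattila, Rojas, Krishnamurthy and Wahlberg [1] asked whether this computation can be undone:

> *If the dynamics are known and the output of the filter is visible, can one tell which sensor was used and what it measured?*

Their main result [1, Theorem 3] is that one can, under positivity and rank conditions. Our proof of it rests on reading Bayes' rule backwards:

> *The filter multiplies a known positive vector by the likelihood, entry by entry. Dividing by that vector returns the likelihood, up to a scalar.*

**Applications** The theorem is motivated in [1] by calibration and fault detection for devices that report state estimates but withhold their raw measurements. For such uses, the proof below replaces each nullspace computation by one division per state.

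**Our contributions** The theorem and the estimator belong to [1]. This paper adds the following:

1. We prove the theorem at full strength from an explicit formula, which makes the two lemmas behind the original proof unnecessary.

2. We derive the accompanying sample bound from one telescoping inequality, with no auxiliary process.

3. The same proof recovers the first observation from an arbitrary prior, and its deterministic part allows zeros in the observation matrix.

**Related work** The simplest earlier proof that we know is the original one [1]. We keep its way of matching labels and its normalization by row sums. The sequel [2] treats the harder problem of an unknown transition matrix, under stronger rank assumptions and again through nullspaces. Section 3.3 compares these arguments with ours. The reconstruction problem is also discussed in [3], which we know only from its abstract.

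That a likelihood is proportional to posterior over prior is classical. In information economics, this ratio is the standard way to build an experiment from a prior and a distribution of posteriors [4, 5]; see [6] for a version in which the prior is unknown. We apply the same idea at each time instant, with the prediction as the prior. The proof of the sample bound is the standard potential-function, or drift, argument for coupon collecting.

## 2 Preliminaries

This section fixes the model, the problem and the assumptions, in the notation of [1]. Vectors are columns, $\mathbb{1}$ is the all-ones vector, and $e_j$ is the $j$th standard basis vector. Inequalities are elementwise. For a matrix $C$ of full column rank, the pseudoinverse is $C^\dagger=(C^TC)^{-1}C^T$, so that $C^\dagger C=I$.

### 2.1 The model and its filter

The state $x_k\in\{1,\dots,X\}$ is a Markov chain with initial distribution $\pi_0$ and transition matrix $P$. Given the states, the observations $y_k\in\{1,\dots,Y\}$ are independent, with $\Pr[y_k=j\mid x_k=i]=[B]_{ij}$. We write $B=[b_1\ \dots\ b_Y]$. The rows of $P$ and of $B$ sum to one.

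The posterior $\pi_k$ of $x_k$ given $y_1,\dots,y_k$ is computed, for $k\ge1$, by

$$
[\pi_k]_i=\frac{[q_k]_i\,[b_{y_k}]_i}{z_k},\qquad\text{where}\quad q_k=P^T\pi_{k-1},\quad z_k=q_k^Tb_{y_k}. \tag{1}
$$

We call $q_k$ the *prediction*.

### 2.2 Problem formulation

**Problem 1** (Unknown sensor and observations; Problem 3 in [1]). *From $P$ and $\pi_0,\dots,\pi_N$, determine $B$ and $y_1,\dots,y_N$.*

The posteriors do not depend on the names of the symbols, so a solution is sought up to a permutation of the alphabet.

### 2.3 Assumptions

The assumptions are those of [1], with the same numbering.

**Assumption 1** (Positivity). *$P>0$ and $B>0$.*

**Assumption 2** (Independent columns). *The vectors $b_1,\dots,b_Y$ are linearly independent.*

**Assumption 3** (Distinct directions). *No $b_i$ is a multiple of a $b_j$ with $j\ne i$.*

The prediction is a convex combination of the rows of $P$. Assumption 1 therefore gives $q_k>0$ and $z_k>0$ for every $k\ge1$, whatever the prior $\pi_0$.

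## 3 Solution to the inverse filtering problem by elementwise division

This section states the formula, the estimator and the theorem. The proofs are in Appendix A.

Let $r_k$ be the ratio of the posterior to the prediction, and let $M_k$ be the matrix on which the estimator of [1] is based:

$$
[r_k]_i=\frac{[\pi_k]_i}{[q_k]_i},\qquad M_k=\pi_kq_k^T-\operatorname{diag}(q_k). \tag{2}
$$

Both can be computed from the data.

**Lemma 1.** *Under Assumption 1, for every $k\ge1$,*

$$
b_{y_k}=z_kr_k, \tag{3}
$$

*and the nullspace of $M_k$ is the line spanned by $r_k$.*

Only (3) is needed to solve Problem 1. The statement about $M_k$ shows that the resulting estimator is the one in [1].

### 3.1 Construction of the estimator

Fix a starting time $s\in\{1,2\}$. The case considered in [1] is $s=2$. For $k=s,\dots,N$, let $\bar c_k$ be any nonzero null vector of $M_k$, for example $r_k$. Select times $\sigma_1,\dots,\sigma_Y$ at which these vectors are pairwise non-colinear, and put

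$$
C=[\bar c_{\sigma_1}\ \dots\ \bar c_{\sigma_Y}],\qquad \hat B=[\hat b_1\ \dots\ \hat b_Y]=C\operatorname{diag}(\alpha). \tag{4}
$$

The vector $\alpha\in\mathbb{R}^Y$ is required to satisfy $\hat B\mathbb{1}=\mathbb{1}$, that is,

$$
C\alpha=\mathbb{1}. \tag{5}
$$

The observations are estimated by

$$
\hat y_k\in S_k=\{j:\ \hat b_j=\kappa\bar c_k\text{ for some }\kappa\in\mathbb{R}\}. \tag{6}
$$

As in [1], the number of samples is *sufficiently large* once every symbol has occurred:

$$
\{y_s,\dots,y_N\}=\{1,\dots,Y\}. \tag{7}
$$

The next lemma gives the bound of [1, Lemma 3] on how long this takes. In particular, (7) almost surely holds for all large $N$.

**Lemma 2.** *Suppose that $B\ge\beta>0$. Let $T$ be the least $n$ such that $y_s,\dots,y_{s+n-1}$ contains every symbol. Then*

$$
\mathbb{E}\,T\le\beta^{-1}\left(1+\tfrac12+\dots+\tfrac1Y\right). \tag{8}
$$

### 3.2 Identifiability of the sensor and the observations

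For $s=2$, the following is [1, Theorem 3].

**Theorem 1.** *Suppose that Assumptions 1 and 3 and condition (7) hold. Then the times $\sigma_1,\dots,\sigma_Y$ can be selected. For every choice of the vectors $\bar c_k$ and of these times, $\tau(j)=y_{\sigma_j}$ is a permutation of the alphabet. With $\mathcal{P}=[e_{\tau(1)}\ \dots\ e_{\tau(Y)}]$:*

*i) equation (5) has a solution $\alpha^\star$, with no zero entry, for which $\hat B=B\mathcal{P}$;*

*ii) for $\alpha^\star$, and for any other $\alpha$ with no zero entry, $S_k$ is a singleton and $\tau(\hat y_k)=y_k$ for $k=s,\dots,N$;*

*iii) under Assumption 2, the only solution of (5) is $\alpha^\star=C^\dagger\mathbb{1}$, so that $\hat B=B\mathcal{P}$.*

**Remark 1.** The exclusion of zero entries in ii) is implicit in [1], whose proof uses that no two columns of $\hat B$ are colinear. It cannot be dropped. For

$$
C=B=\frac16\begin{bmatrix}3&2&1\\1&2&3\end{bmatrix},
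$$

the vector $\alpha=(3/2,\,0,\,3/2)^T$ solves (5), but then $S_k=\{1,2\}$ whenever $y_k=1$.

**Remark 2.** Lemma 1 and Theorem 1 use $B>0$ only to know that no column of $B$ vanishes, which together with $q_k>0$ gives $z_k>0$. They therefore remain true if Assumption 1 is weakened to require that $P>0$ and that $B$ have no zero column.

### 3.3 Comparison with the earlier proofs

The proof in [1] identifies the direction of $b_{y_k}$ indirectly, in five steps:

1. An index computation shows that $M_kb_{y_k}=0$.
2. Positivity of the previous posterior makes $\operatorname{diag}(q_k)$ invertible.
3. Subadditivity of rank, applied to a rank-one perturbation, gives $\operatorname{rank}M_k\ge X-1$.
4. A left null vector gives $\operatorname{rank}M_k\le X-1$.
5. The rank–nullity theorem turns these bounds into a statement about the nullspace.

Here $q_k>0$ is read off from $P$, and (3) is the filter equation divided by $q_k$. The other four steps disappear, and agreement with the nullspace formulation takes one cancellation. Bypassing the positivity of posteriors is also what removes the restrictions to $k>1$ and to $B>0$.

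The approach of [2] passes through a Kronecker-product coefficient matrix, a rank lemma and intersections of nullspaces. It assumes that both $P$ and $B$ have full column rank, so it does not cover Theorem 1.

For the sample bound, [1] compares the HMM with an auxiliary independent process and splits the collection time of that process into geometric variables. Our proof works with the observations themselves, so there is no comparison to justify.

## 4 Solution to the related inverse filtering problems

The remaining results of [1] concern a known sensor, known observations and noisy posteriors. They are Theorem 1, Theorem 2 and Lemma 4 there, and they follow from the same formula.

**Corollary 1.** *Suppose that Assumption 1 holds.*

*i) Under Assumption 3, for every $k\ge1$, the only symbol $y$ with $M_kb_y=0$ is $y_k$.*

*ii) Suppose that (7) holds, and form (4) with times chosen so that $y_{\sigma_j}=j$. Then some solution of (5) gives $\hat B=B$. Under Assumption 2, it is the only solution and equals $C^\dagger\mathbb{1}$.*

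*iii) Let $\tilde\pi_{k-1}$ and $\tilde\pi_k$ be arbitrary probability vectors, and put $\tilde q_k=P^T\tilde\pi_{k-1}$. The nullspace of $\tilde\pi_k\tilde q_k^T-\operatorname{diag}(\tilde q_k)$ is the line spanned by $\operatorname{diag}(\tilde q_k)^{-1}\tilde\pi_k$.*

## 5 Conclusions

When the dynamics are known, the HMM filter is inverted by dividing each posterior by its prediction. The direction of the quotient identifies the observation. The scale factors lost in normalization satisfy one linear system, which determines them when the likelihood vectors are independent. This proves the main theorem of [1] without its rank analysis. The argument needs the prediction to be computable, so it does not replace the treatment of unknown dynamics in [2].

## A Proofs

The proofs below use no result from the references.

### A.1 Proof of Lemma 1

*Proof.* Dividing (1) by $[q_k]_i>0$ gives (3). Since $\pi_k=\operatorname{diag}(q_k)r_k$, we have

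$$
M_kv=\operatorname{diag}(q_k)\big((q_k^Tv)\,r_k-v\big). \tag{9}
$$

Thus $M_kv=0$ exactly when $v=(q_k^Tv)\,r_k$. Every such $v$ is a multiple of $r_k$, and every multiple qualifies because $q_k^Tr_k=\mathbb{1}^T\pi_k=1$. $\square$

### A.2 Proof of Lemma 2

*Proof.* Let $m_n$ be the number of symbols missing from $y_s,\dots,y_{s+n-1}$, and put $h_n=\sum_{j=1}^{m_n}1/j$. Given the earlier observations, the probability that the next one is $y$ is an average of the entries of $b_y$, hence at least $\beta$. So, while $m_n>0$, the nonincreasing sequence $h_n$ drops by $1/m_n$ with conditional probability at least $\beta m_n$. Therefore

$$
\beta\Pr[T>n]\le\mathbb{E}\,h_n-\mathbb{E}\,h_{n+1}. \tag{10}
$$

Summing over $n\ge0$ and using $h_n\ge0$ gives $\beta\,\mathbb{E}\,T\le h_0=1+\frac12+\dots+\frac1Y$. $\square$

### A.3 Proof of Theorem 1

*Proof.* By Lemma 1, $b_{y_k}=\lambda_k\bar c_k$ for some $\lambda_k\ne0$. Assumption 3 then gives

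$$
\bar c_k\text{ and }\bar c_l\text{ are colinear}\iff y_k=y_l. \tag{11}
$$

A selection of times is thus a choice of one occurrence of each symbol. It exists by (7), and it makes $\tau$ a permutation.

*Proof of i)* Take $\alpha^\star_j=\lambda_{\sigma_j}$. Then $\hat b_j=b_{\tau(j)}$, so $\hat B=B\mathcal{P}$. The rows of this matrix sum to one, which is (5).

*Proof of ii)* The column $\hat b_j$ is a nonzero multiple of $\bar c_{\sigma_j}$. By (11), $j\in S_k$ exactly when $\tau(j)=y_k$.

*Proof of iii)* The columns $b_{\tau(j)}/\lambda_{\sigma_j}$ of $C$ are independent by Assumption 2. Every solution of (5), including $\alpha^\star$, therefore satisfies $\alpha=C^\dagger C\alpha=C^\dagger\mathbb{1}$. $\square$

### A.4 Proof of Corollary 1

*Proof of i)* By Lemma 1, $M_kb_y=0$ exactly when $b_y$ is a multiple of $b_{y_k}$. By Assumption 3, this means that $y=y_k$.

*Proof of ii)* Repeat the proofs of parts i) and iii) of Theorem 1 with $\tau$ the identity. Neither uses (11), so Assumption 3 is not needed.

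*Proof of iii)* The nullspace computation in Section A.1 uses only $q_k>0$ and $\mathbb{1}^T\pi_k=1$. Both properties hold for $\tilde q_k$ and $\tilde\pi_k$. $\square$
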